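\documentclass[a4paper,12pt,fleqn]{article}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\title{The Condition Number of Sobol Regression Designs in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\NN}{{\mathbb{N}}}
\newcommand{\FF}{{\mathbb{F}}}
\newcommand{\EE}{{\mathbb{E}}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\maketitle

\begin{abstract}
Implementations of Least Squares Monte Carlo often regress on orthonormal polynomials evaluated at Sobol points. We determine how the stability of this regression depends on the dimension $s$. Fix $d\ge2$ and consider the $m=\binom{s+d}{d}$ Legendre polynomials of total degree at most $d$. For almost every choice of the initial direction numbers, all large $s$ and all $N\ge m(\log m)^a$, the Gram matrix at the first $N$ Sobol points has condition number of exact order $(\log N/\log(N/m))^2$. Here $a$ and the implied constants depend only on $d$. For these sequences, the condition number stays bounded as $s\to\infty$ precisely when eventually $N\ge m^{1+\varepsilon}$ for some $\varepsilon>0$. The upper bound holds under every nested scrambling of the digits. The lower bound persists under a fixed digital shift and, almost surely, under the scramblings of Owen and Matou\v{s}ek. We also exhibit exceptional Sobol sequences which need $m^{2-o(1)}$ points.
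\end{abstract}

\section{Introduction}

Least Squares Monte Carlo (LSMC) replaces an expensive conditional expectation by a regression function fitted to simulated values. It is used to price options with early exercise \cite{LS01} and to calculate the risk capital of insurance companies \cite{KNK18}. In the second application, $s$ risk drivers are scaled to $[0,1]^s$, a cashflow model is run at $N$ \textbf{outer scenarios}, and the results are regressed on $m$ polynomials. The scenarios are commonly taken from a Sobol sequence. If $X$ is the design matrix, the stability of the fit is measured by the condition number $\kappa(G)$ of $G=\frac1N X^TX$.\\[12pt]
Wei\ss{} and Nikoli\'c \cite{WN18} bounded $\kappa(G)$ for low-discrepancy sequences and orthonormal polynomials by combining the Koksma-Hlawka inequality with Gershgorin's theorem. They singled out the dimension as the parameter whose influence is hardest to understand, and they stressed the role of the particular Sobol sequence. Their condition on $N$ contains the factor $(\log N)^s$, so it says nothing when $N$ is a power of $s$. Migliorati and Nobile \cite{MN15} had shown that about $m^2$ low-discrepancy points suffice for tensor product spaces, with a stronger requirement for general downward closed spaces and again with logarithmic factors depending on $s$. A quadratic requirement also appears for the deterministic points of \cite{ZNX14}. For polynomials of degree $d$ one can use that an entry of $G$ involves at most $2d$ coordinates. However, the classical net property of these projections is only guaranteed beyond $N\approx s^{2d}$, which is once more of order $m^2$. In contrast, about $m\log m$ independent random points suffice for fixed $d$, see \cite{CDL13} and the survey \cite{Adc24}. We are not aware of an earlier stability result for Sobol points below the quadratic range.\\[12pt]
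In this paper we find the order of $\kappa(G)$ down to a nearly linear number of scenarios. The total degree $d\ge2$ is fixed and $s$ is large. A Sobol sequence depends on its initial direction numbers, and our result concerns almost every choice of them. Such a random initialization is proposed in \cite{Jac02}. For $N\ge m(\log m)^a$, with $a$ depending on $d$, we prove
$$\lambda_{\max}(G)\asymp R,\qquad \lambda_{\min}(G)\asymp \frac1R,\qquad\text{where } R=\frac{\log N}{\log (N/m)}.$$
Hence $m^{1+\varepsilon}$ scenarios give a bounded condition number, while $m^{1+o(1)}$ scenarios do not. A typical Sobol sequence is thus far better than the earlier bounds suggest, but in the nearly linear range it is less stable than plain Monte Carlo. The words ``almost every'' cannot be omitted, and we make no assertion about a specific table of direction numbers such as \cite{JK08}.\\[12pt]
In the Walsh basis, $X$ is close to a sparse matrix. Its pattern is governed by near coincidences between fractions over $\FF_2$, which we count by the spacing argument familiar from the large sieve. We show that the associated graph contains enough pendant trees to recover all regression coefficients stably, and that it contains stars which make the estimate sharp. Several devices come from other areas. Stars determine the largest eigenvalue of very sparse random graphs \cite{KS03}. Our closure argument is modelled on \cite{SS88}, our moment bound on \cite{JOR04}, the selection of small subtrees on \cite{ST83}, and a character estimate on \cite{AGHP92}.

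\section{Theoretical Background}

Throughout, $d\ge2$ is fixed. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$.

\paragraph{Orthonormal polynomials and condition number.} Let $\varphi_0=1$, $\varphi_1(t)=\sqrt3(2t-1),\ldots$ be the orthonormal Legendre polynomials on $[0,1]$. The $m=\binom{s+d}{d}\asymp s^d$ products $\varphi_\nu(t)=\prod_j\varphi_{\nu_j}(t_j)$ with $\sum_j\nu_j\le d$ are an orthonormal basis of a subspace $V\subset L^2([0,1]^s)$. For points $t^0,\ldots,t^{N-1}$ put $X_{i\nu}=\varphi_\nu(t^i)$ and
$$\|f\|_N^2=\frac1N\sum_{i<N}f(t^i)^2 .$$
The extreme eigenvalues of $G$ are the extreme values of $\|f\|_N^2/\|f\|^2$ on $V$, where $\|\cdot\|$ is the $L^2$-norm, and $\kappa(G)=\lambda_{\max}/\lambda_{\min}$. Since $1\in V$, we have $\lambda_{\min}\le1\le\lambda_{\max}$. Omitting coordinates can only decrease $\lambda_{\max}$ and increase $\lambda_{\min}$. The quadratic form $X^TX$ increases with $N$.

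\paragraph{Sobol sequences.} Let $p_1=z$, and let $p_2,p_3,\ldots$ be the primitive polynomials in $\FF_2[z]$, ordered by their degrees $e_j$. There are $\phi(2^e-1)/e\gtrsim 2^e/e^2$ primitive polynomials of degree $e$, where $\phi$ is Euler's function. Therefore
\begin{align}\label{eq:deg}
j/2\le 2^{e_j}\lesssim j\log^2(j+1).
\end{align}
The generating matrix of coordinate $j$ is upper triangular with unit diagonal. Its first $e_j$ columns, the \textbf{initial direction numbers}, are otherwise arbitrary. Write its $k$-th row as a series $c_{j,k}=z^{-k}+\ldots$ in $z^{-1}$. Sobol's recurrence states that the fractional part of $p_jc_{j,k}$ is $0$ for $k\le e_j$ and $c_{j,k-e_j}$ for $k>e_j$. Thus
$$c_{j,k}=g_{j,k}/p_j\quad(k\le e_j),\qquad c_{j,k}=c_{j,k-e_j}/p_j\quad(k>e_j),$$
with polynomials $g_{j,k}$ of degree exactly $e_j-k$, compare \cite{Tez93} and \cite{DP10}, Chapter~8. These polynomials correspond bijectively to the initial direction numbers. Probabilities and the words \textbf{almost every} refer to independent, uniformly distributed $g_{j,k}$.

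We identify an integer $i=\sum_h i_h2^h$ with its vector of binary digits and with the polynomial $\sum_h i_hz^h$. The $k$-th digit $x^i_{j,k}$ of the $j$-th coordinate of the $i$-th Sobol point is the coefficient of $z^{-1}$ in $c_{j,k}\cdot i$.

\paragraph{Scrambling.} A \textbf{scrambling} is a family of functions $\sigma_{j,k}:\{0,1\}^{k-1}\to\{0,1\}$. It maps a digit array $x$ to the point $\xi(x)$ with coordinates
$$\xi_j(x)=\sum_{k\ge1}2^{-k}\big(x_{j,k}\oplus\sigma_{j,k}(x_{j,1},\ldots,x_{j,k-1})\big),$$
where $\oplus$ is addition modulo $2$. This map takes independent uniform digits to Lebesgue measure. The outer scenarios are $t^i=\xi(x^i)$, and $\sigma=0$ gives the plain Sobol sequence.

We call a scrambling \textbf{regular} if, for all large $s$, the function $\sigma_{j,2}$ is constant for at least $s/8$ indices $j\in(s/2,s]$. The trivial scrambling and all digital shifts are regular. The scramblings of Owen \cite{Owe95} and Matou\v{s}ek \cite{Mat98} are regular almost surely, because there the functions $\sigma_{j,2}$ are independently constant with probability $1/2$.

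\paragraph{Walsh functions.} A \textbf{frequency} is a tuple $\omega=(\omega_1,\ldots,\omega_s)$ of finite subsets of $\NN=\{1,2,\ldots\}$. Frequencies are added by symmetric difference. The elements of $\supp\omega=\{j:\omega_j\ne\emptyset\}$ are called the coordinates of $\omega$. Put
$$W_\omega(x)=\prod_j\prod_{k\in\omega_j}(-1)^{x_{j,k}},\qquad c(\omega)=\sum_j\sum_{k\in\omega_j}c_{j,k}.$$
Let $N=2^n$. For a proper fraction $c\in\FF_2(z)$ let $[c]\in\FF_2^n$ consist of its coefficients of $z^{-1},\ldots,z^{-n}$. We call $[\omega]=[c(\omega)]$ the \textbf{value} of $\omega$. For $i<N$ we have $W_\omega(x^i)=(-1)^{[\omega]\cdot i}$. Using the same notation for norms of functions of the digits, we obtain for every finite Walsh sum $F$
\begin{align}\label{eq:alias}
\|F\|_N^2=\sum_{v\in\FF_2^n}\Big(\sum_{[\omega]=v}\widehat F(\omega)\Big)^2 .
\end{align}
Let $w_j(A)$, $\emptyset\ne A\subset\NN$, be the Walsh coefficients of
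$$\varphi_1(\xi_j(x))=-\sqrt3\sum_{k\ge1}2^{-k}(-1)^{x_{j,k}+\sigma_{j,k}(x_{j,1},\ldots,x_{j,k-1})}.$$
We refer to $\max A$ as the \textbf{level} of $A$. Then
\begin{align}\label{eq:level}
\sum_{\max A=k}w_j(A)^2=3\cdot4^{-k}.
\end{align}
Every function of one bit is affine. Hence each of the levels $1$ and $2$ has just one nonzero coefficient. If $\sigma_{j,2}$ is constant, these are $w_j(\{1\})$ and $w_j(\{2\})$.

\paragraph{Fractions.} For $A\subset\{1,\ldots,e_j\}$ write $g_{j,A}=\sum_{k\in A}g_{j,k}$.

\begin{lem}\label{lem:frac}
\begin{itemize}
\item[(a)] A nonzero proper fraction $c$ with denominator of degree at most $n$ has $[c]\neq0$. At most $\max(1,2^{2D-n})$ proper fractions with denominator of degree at most $D$ have a prescribed value.
\item[(b)] If $\omega\ne0$ uses only digits $k\le K$ and $\sum_{j\in\supp\omega}(e_j+K)\le n$, then $[\omega]\ne0$.
\item[(c)] Let $K\le e_j$. For $\emptyset\neq A\subset\{1,\ldots,K\}$, the polynomial $g_{j,A}$ is uniform among those of degree exactly $e_j-\min A$. If $A_1,\ldots,A_h\subset\{1,\ldots,K\}$ are linearly independent, then $(g_{j,A_1},\ldots,g_{j,A_h})$ takes any given value with probability at most $2^{h(K-e_j)}$.
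\end{itemize}
\end{lem}
\begin{proof}
The expansion of a nonzero proper fraction with denominator of degree $D$ starts no later than at $z^{-D}$. Applied to differences, this shows that the fractions counted in (a) are determined by their first $2D$ coefficients. In (b), coordinate $j$ contributes a nonzero proper fraction whose denominator is a power of $p_j$ of degree less than $e_j+K$. By uniqueness of partial fractions $c(\omega)\neq0$, and (a) applies. For the first claim in (c), condition on all $g_{j,k}$ with $k\ne\min A$. For the second, choose $h$ digits on which $A_1,\ldots,A_h$ remain independent and condition on the other $g_{j,k}$.
\end{proof}

\section{Regression design in high dimension}

\paragraph{The main result.} For $N>m$ recall that $R=\log N/\log(N/m)$.

\begin{thm}\label{thm:main}
For every $d\ge2$ there are constants $a,C>0$ with the following properties.
\begin{itemize}
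\item[(a)] For almost every choice of initial direction numbers there is $s_0$ such that for all $s\ge s_0$, all $N\ge m(\log m)^a$ and all scramblings
$$\lambda_{\max}(G)\le CR,\qquad\lambda_{\min}(G)\ge\frac1{CR}.$$
\item[(b)] Fix a regular scrambling, for instance the trivial one. For almost every choice of initial direction numbers there is $s_0$ such that for all $s\ge s_0$ and all $N\ge m(\log m)^a$
$$\lambda_{\max}(G)\ge \frac RC,\qquad\lambda_{\min}(G)\le\frac CR.$$
\end{itemize}
In the situation of (b) we therefore have $\kappa(G)\asymp R^2$.
\end{thm}

The proof takes up the next six paragraphs.

\paragraph{The critical range.} Put $\delta=1/(8d^2)$. Until the last step of the proof we assume that $s$ is large, that $N=2^n$, and that
\begin{align}\label{eq:range}
n^{a_0}\le N/s^d\le N^\delta .
\end{align}
Here $a_0$ is a sufficiently large constant, and the exponents in factors $n^{O(1)}$ will not depend on it. Define $r$ and $K$ by
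$$N/s^d=N^{1/r},\qquad K=\lceil(2d+4)\log_2n\rceil .$$
Then $r\asymp R$, $1/\delta\le r\le n$, $N\le s^{2d}$ and $2^K=n^{O(1)}$. By \eqref{eq:deg} we may assume
\begin{align}\label{eq:room}
d(e_s+K)\le n .
\end{align}
A \textbf{block} is a set $S\subset\{1,\ldots,s\}$ with $|S|\le d$. Each $f\in V$ is an orthogonal sum $\sum_Sf_S$, where $f_S$ collects the $\varphi_\nu$ with $\{j:\nu_j>0\}=S$. The Walsh expansion of $f_S\circ\xi$ involves only frequencies with support exactly $S$. Let $F^K$ be the part of the expansion of $F=f\circ\xi$ which uses only digits up to $K$.

For $\mathbf k\in\NN^h$, $1\le h\le d$, let $Z_{\mathbf k}(v)$ count the ordered tuples of distinct coordinates $j_1,\ldots,j_h$, together with a frequency $\omega$ having exactly these coordinates, such that $\max\omega_{j_l}=k_l$ for all $l$ and $[\omega]=v$. Write $|\mathbf k|=\sum_l k_l$.

\begin{lem}\label{lem:tail}
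With probability $1-O(N^{-3})$ we have $Z_{\mathbf k}(v)\lesssim n^d2^{3|\mathbf k|/2}$ for all $\mathbf k$ and $v$. In this event, for every scrambling and every $f\in V$,
$$\|F-F^K\|\lesssim 2^{-K}\|f\|,\qquad\|F-F^K\|_N\lesssim n^{-1}\|f\|.$$
\end{lem}
\begin{proof}
First fix $j_1,\ldots,j_h$. We claim that the expected number of admissible $\omega$ is at most $\prod_l2^{k_l-e_{j_l}}$. For each $l$ with $k_l>e_{j_l}$, condition on the direction numbers of $j_l$ and fix the part of $\omega_{j_l}$ above $e_{j_l}$, which can be done in at most $2^{k_l-e_{j_l}}$ ways. The remaining part of $c(\omega)$ has the form $\sum_lg_l/p_{j_l}$. By \eqref{eq:room} and Lemma~\ref{lem:frac}(a), the value $v$ determines all numerators $g_l$. If $k_l>e_{j_l}$, then $g_l$ determines the rest of $\omega_{j_l}$. If $k_l\le e_{j_l}$, it determines $b=\min\omega_{j_l}$. There are then at most $2^{k_l-b}$ choices of $\omega_{j_l}$, and each has numerator $g_l$ with probability $2^{b-e_{j_l}}$. The claim follows.

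Next expand $\EE Z_{\mathbf k}(v)^n$ as a sum over $n$ tuples. Sum over the last tuple, conditionally on the direction numbers of the at most $dn$ coordinates in the preceding ones. If position $l$ holds one of these old coordinates, it has at most $dn2^{k_l}$ choices of coordinate and digit set. To the new coordinates we apply the claim together with $\sum_{j\le s}2^{-e_j}\le e_s\le n$. By induction,
$$\EE Z_{\mathbf k}(v)^n\le\big((dn+n)^d2^{|\mathbf k|}\big)^n .$$
So $Z_{\mathbf k}(v)$ exceeds $32(dn+n)^d2^{3|\mathbf k|/2}$ with probability at most $N^{-5-|\mathbf k|/2}$. Summation over $v$ and $\mathbf k$ proves the first assertion.

Let $F_{\mathbf k}$ be the part of $F$ whose frequencies have $h$ coordinates $j_1<\ldots<j_h$ with levels $k_1,\ldots,k_h$. The first $k$ digits determine $\xi_j$ up to $2^{-k}$, so the level $k$ part of $\varphi_b\circ\xi_j$ is uniformly $O(2^{-k})$ for $b\le d$. Hence $F=f_\emptyset+\sum_{\mathbf k}F_{\mathbf k}$ with uniform convergence, and $\|F_{\mathbf k}\|\lesssim2^{-|\mathbf k|}\|f\|$. By \eqref{eq:alias} and the Cauchy-Schwarz inequality, $\|F_{\mathbf k}\|_N\lesssim n^{d/2}2^{-|\mathbf k|/4}\|f\|$. It remains to sum over all $\mathbf k$ with an entry larger than $K$.
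\end{proof}

\paragraph{Counting relations.} From now on all frequencies use only digits up to $K$. A coordinate $j$ is \textbf{large} if $e_j\ge\delta n$, and \textbf{small} otherwise. The restriction of a frequency to the large coordinates is its \textbf{large part}. A frequency \textbf{lies over} a set $U$ if all its large coordinates belong to $U$. A \textbf{relation} is a nonzero frequency with at most $2d$ coordinates and value $0$. Lemma~\ref{lem:frac} gives three facts.
\begin{itemize}
\item[(R1)] Every relation has more than $d$ coordinates.
\item[(R2)] A relation is determined by its large part.
\item[(R3)] Let $\rho$ be a frequency with only large coordinates and let $j\in\supp\rho$. Given the direction numbers of all other coordinates, at most one value of $g_{j,\rho_j}$ makes $\rho$ the large part of a relation.
\end{itemize}
Indeed, (R1) follows from \eqref{eq:room}. In (R2) and (R3), two different solutions would differ by a nonzero fraction of value $0$ whose denominator has degree at most $n/d+4d(\delta n+K)\le n$.

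We also need the following estimate. Fix $h\le d$, nonempty digit sets $A_1,\ldots,A_h$, a value $v$, and $h$ degrees with sum $E$. Consider tuples of distinct large coordinates $j_1,\ldots,j_h$ of these degrees such that
$$\Big[\sum_lg_{j_l,A_l}/p_{j_l}+c\Big]=v$$
for some proper fraction $c$ whose denominator has degree at most $D$ and is coprime to $p_j$ for all large $j$. The expected number of such tuples is at most
\begin{align}\label{eq:farey}
n^{O(1)}\max\big(2^{-E},\,2^{E+2D-n}\big).
\end{align}
To see this, note that the fraction in brackets has at most $\max(1,2^{2E+2D-n})$ possibilities. Each determines the coordinates and their nonzero numerators up to order, and given numerators occur with probability at most $2^{dK-E}$.

Let $S$ be a block, and let $U$ be a set of large coordinates which contains those of $S$. A \textbf{step} from $U$ adds a set $T$ of large coordinates disjoint from $U$. There are three types.
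\begin{itemize}
\item Type 0: $|T|=d$, and some $\omega$ with support $T$ has the same value as a frequency with at most $d$ coordinates, all in $U\cup S$.
\item Type 1: $1\le|T|\le d-1$, and $T$ is the set of large coordinates outside $U$ of some relation.
\item Type 2: $T$ and $\omega$ are as in type 0, and some relation lying over $U\cup T$ has a restriction to $T$ different from $0$ and $\omega$.
\end{itemize}
A \textbf{chain} from $S$ is a sequence of consecutive steps starting at the set of large coordinates of $S$. Type 1 does not refer to $S$, and we call a set \textbf{closed} if it admits no step of this type.

\begin{lem}\label{lem:chain}
There is a constant $B_1$ such that the following holds with probability $1-O(N^{-3})$.
\begin{itemize}
\item[(a)] Every chain has at most $8r$ steps, and at most $8/\delta$ of them have type 1 or 2.
\item[(b)] Every set of at most $d(8/\delta+1)$ large coordinates is contained in a closed set over which at most $B_1$ relations lie.
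\end{itemize}
\end{lem}
\begin{proof}
Fix $S$ and $U$ with $|U|\le n^2$, and condition on the direction numbers of $U$ and of all small coordinates. There are $n^{O(1)}$ choices for the degrees and digit sets on $T$, and for a frequency with at most $2d$ coordinates in $U\cup S$.

For type 0 use \eqref{eq:farey} with $D=0$. Since $N^\delta\le 2^E\le n^{O(1)}s^d$, the expected number of steps is at most $n^{O(1)}s^d/N$. For type 1 the small coordinates of the relation are covered by $D=3d\delta n$. Here $\delta n\le E\le(d-1)n/d$, so $E+2D-n\le-n/(4d)$, and the expected number is at most $n^{O(1)}N^{-\delta}$.

For type 2 let $\rho$ be the additional relation. Suppose that $\rho_j\notin\{\emptyset,\omega_j\}$ for some $j\in T$. In the count for type 0 we then prescribe, by (R3), both $g_{j,\omega_j}$ and $g_{j,\rho_j}$. By Lemma~\ref{lem:frac}(c) this gains a factor $2^{K-e_j}\le n^{O(1)}N^{-\delta}$. Otherwise the restriction of $\rho$ to $T$ has a nonempty proper subset $T_1$ of $T$ as its support. Then $T_1$ and $T\setminus T_1$ are two consecutive steps of type 1. In both cases the expected number is at most $n^{O(1)}N^{-\delta}$.

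For large $a_0$, these expectations are at most $\frac16N^{-1/(2r)}$ for type 0 and at most $\frac16N^{-\delta/2}\le\frac16N^{-1/(2r)}$ for the other types. There are at most $N$ blocks. Conditioning successively, the expected number of chains with $L\le\lceil8r\rceil$ steps, at least $L'$ of them of type 1 or 2, is at most
$$2^{-L}N^{1-\max(L/(2r),\,\delta L'/2)} .$$
This proves (a).

Put $b=d(8/\delta+1)$. There are at most $N^b$ starting sets in (b). By the same count, with probability $1-O(N^{-3})$ none of them admits $2(b+3)/\delta$ consecutive steps of type 1. So each is contained in a closed set whose size is at most a constant $b_1$. Now consider any set $U$ of at most $b_1$ large coordinates, $j\in U$, and $h$ frequencies supported in $U$ whose $j$-th components are linearly independent. By (R3) and Lemma~\ref{lem:frac}(c), all of them are large parts of relations with probability at most $2^{hK}N^{-h\delta}$. There are at most $b_1N^{b_1}2^{hKb_1}$ such configurations. For $h=\lceil2(b_1+4)/\delta\rceil$, none occurs with probability $1-O(N^{-3})$. Then (R2) shows that at most $B_1=2^{hb_1}$ relations lie over $U$.
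\end{proof}

\paragraph{The graph of $X^TX$.} Consider the bipartite graph whose vertices are the blocks and the values $v\in\FF_2^n$. Its \textbf{edges} are the frequencies $\omega$ with at most $d$ coordinates, and $\omega$ joins $\supp\omega$ to $[\omega]$. The sum of two distinct edges with the same value is a relation. In particular, by (R1), the edges of one block have distinct values.

A block is \textbf{full} if it consists of $d$ large coordinates, and \textbf{low} otherwise. We use the same words for its edges. For a full block $T$ we have $f_T=\alpha_T\varphi_T$ with $\varphi_T=\prod_{j\in T}\varphi_1(t_j)$. On the edges of $T$, therefore,
$$\widehat F(\omega)=\alpha_Tw(\omega),\qquad w(\omega)=\prod_{j\in T}w_j(\omega_j).$$
An edge $\theta$ of a full block $T$ is \textbf{pendant} if, after $\theta$ is deleted, the component of $[\theta]$ is a tree which does not contain $T$ and has only full blocks. We denote this tree by $\mathcal T(\theta)$. The \textbf{size} of $\theta$ is one more than the number of blocks in $\mathcal T(\theta)$.

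\begin{lem}\label{lem:graph}
There is a constant $c_0>0$ such that, in the event of Lemma~\ref{lem:chain}, the following holds for every scrambling.
\begin{itemize}
\item[(a)] Every value has $O(r)$ edges.
\item[(b)] Every full block $T$ has at least three pendant edges with $|w(\theta)|\ge c_0$. The least size $\ell(T)$ of such an edge is $O(r)$.
\item[(c)] If a value has a low edge, then the sum of $\ell(\supp\omega)$ over its full edges $\omega$ is $O(r)$.
\end{itemize}
\end{lem}
\begin{proof}
Fix a block $S$. A \emph{root edge} is an edge of another block which shares its value with an edge of $S$. We explore the graph while keeping two sets $U'\subset U$, both initially equal to the set of large coordinates of $S$. As long as there is an unvisited full root edge whose block is disjoint from $U'$, we start a \emph{branch} with a list containing only this edge. We then repeatedly remove an edge $\omega$ from the list and visit it. Let $T$ be its block.
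\begin{itemize}
\item[(i)] If $T$ has between $1$ and $d-1$ large coordinates outside $U$, they form a step of type 1. We add them to $U$ and $U'$, and the branch \emph{fails}.
\item[(ii)] If $T$ has $d$ large coordinates outside $U$ and $T,\omega$ form a step of type 2, we add $T$ to $U$ and $U'$, and the branch fails.
\item[(iii)] If $T$ has $d$ large coordinates outside $U$ and (ii) does not apply, we call $T$ \emph{clean} with \emph{entry edge} $\omega$. We add $T$ to $U$, which is a step of type 0. If $[\omega]$ has no low edge, we \emph{open} all other edges of $T$. Otherwise we open just one edge $\theta$ of $T$, chosen with $\theta_j\ne\omega_j$ for all $j\in T$ and $|w(\theta)|\ge(\sqrt3/4)^d$. This is possible using levels $1$ and $2$. For every opened edge we put all other edges of the same value on the list.
\end{itemize}
A failing branch is abandoned. A branch \emph{succeeds} if its list becomes empty without a failure.

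The opened edges and the edges of $S$ have pairwise distinct values. Within one block this is (R1). For two different blocks, a coincidence would give a relation whose restriction to the later block is neither $0$ nor the entry edge, so that block would not be clean. Consequently no edge is listed twice.

We claim that (i)--(iii) cover all cases, that is, an edge $\omega$ does not lie over $U$ when it is visited. Suppose it does. Let $\theta$ be the opened edge or the edge of $S$ because of which $\omega$ was listed. The relation $\rho=\theta+\omega$ lies over $U$. Let $T'$ be the most recently added set which meets $\supp\rho$. This set exists and is a clean block. For a root edge the reason is that $\supp\omega\subset U\setminus U'$. For any other edge, $\rho$ does not vanish on the full block $\supp\theta$, because $\omega\ne\theta$, and only clean blocks have been added since that block. Hence $\rho$ restricts on $T'$ to the entry edge $\omega'$ of $T'$.

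If $T'\ne\supp\theta$, it follows that $\omega=\omega'$, an edge which was already visited. If $T'=\supp\theta$, then $\omega=\theta+\omega'+\tau$, where $\tau$ is supported outside $T'$ and $[\tau]=[\omega']$. As $\theta\neq\omega'$, the edge $\tau$ has at most $d-1$ coordinates, so it is low. By the rule in (iii), $\theta+\omega'$ then has $d$ coordinates, which forces $\tau=0$. Thus $[\omega']=0$, contrary to (R1). This proves the claim.

The visits form a chain. So there are at most $8r$ of them and at most $8/\delta$ failures, and in the end $|U'|\le d(8/\delta+1)$. An unvisited root edge $\omega$ is low or meets $U'$. Its relation $\theta+\omega$, where $\theta$ is the edge of $S$ of the same value, therefore has at most $d-1$ large coordinates outside $U'$, and so lies over the closed set provided by Lemma~\ref{lem:chain}(b). We obtain a set $\mathcal R$ of at most $B=B_1+8/\delta$ relations such that every root edge with $\theta+\omega\notin\mathcal R$ starts a successful branch. In particular $[\theta]$ has at most $1+B+8r$ edges, which is (a).

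Let $\theta$ be opened in a successful branch. All other edges of $[\theta]$ are entry edges of clean blocks. So $[\theta]$ has no low edge, all further edges of these blocks are opened, and so on. The blocks and values reached in this way are distinct. Hence $\theta$ is pendant. The same argument applies to an edge $\theta$ of a full block $S$ if all root edges of value $[\theta]$ start successful branches.

Let $S$ be full. If $\theta_j\ne\rho_j$ for all $j\in S$ and $\rho\in\mathcal R$, then by (R1) each $\theta+\rho$ has more than $d$ coordinates and is not an edge. So $\theta$ is pendant, of size at most $8r+1$. For each $j\in S$, at least three of the levels $1,\ldots,B+3$ contain none of the sets $\rho_j$. By \eqref{eq:level}, level $k$ contains a set $A$ with $|w_j(A)|\ge2^{-3k/2}$. This proves (b) with $c_0=2^{-3d(B+3)/2}$.

For (c), take for $S$ the block of the low edge. If $\omega$ starts a successful branch, the edge opened in $\supp\omega$ is pendant and has $|w|\ge c_0$. So $\ell(\supp\omega)$ is at most the number of blocks in that branch, and these numbers add up to at most $8r$. Each of the at most $B$ remaining edges contributes $O(r)$ by (b).
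\end{proof}

\paragraph{Stability.} We can now recover the coefficients of $f$ from the sums in \eqref{eq:alias}.

\begin{prop}\label{prop:upper}
In the events of Lemmas~\ref{lem:tail} and~\ref{lem:chain}, every scrambling satisfies $\lambda_{\max}(G)\lesssim r$ and $\lambda_{\min}(G)\gtrsim1/r$.
\end{prop}
\begin{proof}
Let $u_v$ be the sum of $\widehat F(\omega)$ over the edges of value $v$, and put $Q=\sum_vu_v^2=\|F^K\|_N^2$. Lemma~\ref{lem:graph}(a) gives $Q\lesssim r\|f\|^2$. In view of Lemma~\ref{lem:tail} and $r\le n$, it remains to prove $\|f\|^2\lesssim rQ$.

\emph{Full blocks.} In a full block, $|w|$ is largest on the edge with all components $\{1\}$. Since $d\ge2$, there are two further edges on which $|w|$ is exactly half as large. So for every edge $\omega$ of the block, $|\widehat F(\omega)|$ is at most the sum of $|\widehat F|$ over one or two other edges of that block. For a pendant edge $\theta$, apply this alternately with
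$$|\widehat F(\theta)|\le|u_{[\theta]}|+\sum_{\omega\ne\theta,\ [\omega]=[\theta]}|\widehat F(\omega)|,$$
descending through $\mathcal T(\theta)$. This bounds $|\widehat F(\theta)|$ by a sum of $|u_v|$ over distinct values in $\mathcal T(\theta)$, whose number is at most twice the size of $\theta$.

For each full block $T$ choose an edge attaining $\ell(T)$. Let $\mathcal T_T$ be its tree, and put $Q_T=\sum_{v\in\mathcal T_T}u_v^2$. The Cauchy-Schwarz inequality yields
\begin{align}\label{eq:alpha}
\alpha_T^2\le2c_0^{-2}\,\ell(T)\,Q_T .
\end{align}
Suppose that $T\ne T'$ and that $\mathcal T_T$ and $\mathcal T_{T'}$ share a value $v$. Then one of the two blocks lies in the tree of the other. Indeed, if $T\notin\mathcal T_{T'}$, the path from $v$ to $T'$ through $\mathcal T_{T'}$ avoids $T$ and hence stays in $\mathcal T_T$. Moreover, if $T'\in\mathcal T_T$, then two of the three edges of $T'$ from Lemma~\ref{lem:graph}(b) lead to disjoint subtrees of $\mathcal T_T$, so $\ell(T')\le\ell(T)/2$. For fixed $v$, the numbers $\ell(T)$ with $v\in\mathcal T_T$ thus differ pairwise by a factor of at least $2$, and their sum is $O(r)$. Summing \eqref{eq:alpha} gives
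\begin{align}\label{eq:full}
\sum_{T\text{ full}}\alpha_T^2\lesssim rQ .
\end{align}

\emph{Low blocks.} Let $\mathcal L$ be the set of values having a low edge. For $v\in\mathcal L$ let $u'_v$ be the sum of $\widehat F$ over the low edges of $v$. By \eqref{eq:alpha}, Lemma~\ref{lem:graph}(c) and the Cauchy-Schwarz inequality,
$$(u_v-u_v')^2\lesssim r\sum_{\omega\text{ full},\ [\omega]=v}w(\omega)^2\,Q_{\supp\omega}.$$
A block adjacent to $\mathcal L$ lies in no tree of a pendant edge. Hence the trees $\mathcal T_T$ of the full blocks adjacent to $\mathcal L$ are pairwise disjoint. Since $\sum w(\omega)^2\le1$ in each block, we obtain
\begin{align}\label{eq:low}
\sum_{v\in\mathcal L}(u'_v)^2\lesssim rQ .
\end{align}
Now delete all full blocks from the graph. Let $\mathcal C$ be a component containing a block $S$, and let $U$ be the closed set which Lemma~\ref{lem:chain}(b) assigns to the large coordinates of $S$. A low block has at most $d-1$ large coordinates. By induction along paths, all edges of $\mathcal C$ therefore lie over $U$. So at most $B_1$ relations arise as sums of two edges of $\mathcal C$. Every coordinate occurring in $\mathcal C$ belongs to $S$ or to one of these relations. Thus $f_{\mathcal C}=\sum_{S'\in\mathcal C}f_{S'}$ depends on $O(1)$ variables.

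Let $\mathcal D$ be the span of these relations. Two edges of $\mathcal C$ have the same value if and only if their sum lies in $\mathcal D$. Hence
$$\sum_{v\in\mathcal C}(u_v')^2=\int(F^K_{\mathcal C})^2\sum_{\rho\in\mathcal D}W_\rho=|\mathcal D|\int_{H}(F_{\mathcal C}^K)^2 ,$$
where $F_{\mathcal C}=f_{\mathcal C}\circ\xi$ and the set $H=\{W_\rho=1\text{ for all }\rho\in\mathcal D\}$ has measure $1/|\mathcal D|\ge2^{-B_1}$. The zero set of a nonzero polynomial has measure zero. By compactness, there is a constant $c>0$ such that $\{|p|<c\|p\|\}$ has measure at most $2^{-B_1-1}$ for every polynomial $p$ of degree at most $d$ in this bounded number of variables. As $\xi$ preserves measure and $\|F_{\mathcal C}-F^K_{\mathcal C}\|\lesssim2^{-K}\|f_{\mathcal C}\|$, the last display is $\gtrsim\|f_{\mathcal C}\|^2$. Summing over $\mathcal C$ and using \eqref{eq:full} and \eqref{eq:low} gives $\|f\|^2\lesssim rQ$.
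\end{proof}

\paragraph{Sharpness.} Both extreme eigenvalues come from a single coordinate whose leading Walsh functions are imitated by many full blocks.

\begin{prop}\label{prop:lower}
For a fixed regular scrambling, $\lambda_{\max}(G)\gtrsim r$ and $\lambda_{\min}(G)\lesssim1/r$ with probability $1-O(s^{-1/4})$.
\end{prop}
\begin{proof}
Since $\lambda_{\min}\le1\le\lambda_{\max}$, we may assume that $r$ exceeds a large constant. Put $k=\lceil\frac12\log_2r\rceil\le K$. To each nonempty $A\subset\{1,\ldots,k\}$ we assign
$$b_A=\Big\lfloor\frac{r}{32d}\,2^{-3\max A/2}\Big\rfloor\ge\frac{16}\delta$$
\emph{slots}. Their total number $L$ is at most $r/(16d)$. Among the $j\in(s/2,s]$ with constant $\sigma_{j,2}$ choose $1+dL$ disjoint groups of size $M=\lfloor s/n^2\rfloor$: one group $J_0$, and $d$ groups for each slot. All these coordinates are large, and $2^{e_j}\ge s/4$.

A \emph{candidate} for a slot belonging to $A$ is a block $T$ with one coordinate from each of the $d$ groups of that slot. Its edge $\omega_T$ has component $\{1\}$ in the first $d-1$ groups and $\{1\}$ or $\{2\}$ in the last. We make this choice so that the number of components $\{1\}$ is odd exactly when $1\in A$. Note that $|w(\omega_T)|\ge(\sqrt3/4)^d$. We look for $j\in J_0$ such that every slot has a candidate with $[\omega_T]=[g_{j,A}/p_j]$.

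\emph{Most targets are likely to be hit.} Let $i$ be a polynomial of degree less than $n$, let $A'$ be a nonempty digit set, and put $b=\min A'$. By Lemma~\ref{lem:frac}(c), the expectation of $(-1)^{[g_{j,A'}/p_j]\cdot i}$ vanishes unless $i\bmod p_j$ has degree less than $b$. In that case it is $-1$ to the power of the coefficient of $z^{b-1}$ in $i\bmod p_j$. Let $\psi(i)$ be the average of this expectation over the $j$ in one group. A nonzero polynomial of degree less than $n$ has fewer than $n$ irreducible factors. Hence
\begin{align}\label{eq:psi}
|\psi(i)|\le\frac{n2^K}M\le\frac{n^{O(1)}}s\quad(\deg i\ge K),\qquad\sum_i|\psi(i)|\le\frac{n^{O(1)}N}s .
\end{align}
Fix a slot, and let $\Psi$ be the product of the $d$ functions $\psi$ belonging to its groups and to the components of $\omega_T$. Let $\mu(v)$ be the probability of $[\omega_T]=v$, averaged over the candidates. Fourier inversion gives $N\mu(v)=\sum_i(-1)^{v\cdot i}\Psi(i)$. Among the $i$ of degree less than $K$, only $0$ and $1$ contribute, since one component is $\{1\}$. For $v=[g_{j,A}/p_j]$ both contribute $1$, by our choice of parity. So for these $v$,
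$$N\mu(v)-2=\sum_{\deg i\ge K}(-1)^{v\cdot i}\Psi(i).$$
Let $\psi_0$ belong to $J_0$ and $A$. Averaged over $j\in J_0$ and its direction numbers, the square of the right hand side equals
$$\sum_{\deg i,\,\deg i'\ge K}\Psi(i)\Psi(i')\psi_0(i+i')\le n^{O(1)}\frac{(N/s^d)^2}s\le n^{O(1)}s^{-3/4}.$$
Here we used that, by \eqref{eq:psi}, $|\Psi(i)|\le n^{O(1)}/s$ and $\sum|\Psi(i)|\le n^{O(1)}N/s^d$ in the range $\deg i\ge K$, and we treated separately the $2^K$ polynomials $i'$ with $\deg(i+i')<K$. By Markov's inequality, with probability $1-n^{O(1)}s^{-3/4}$ at least half of the $j\in J_0$ satisfy $\mu([g_{j,A}/p_j])\ge1/N$ for all slots. We condition on the direction numbers of $J_0$ and keep only these $j$.

\emph{Filling the slots.} We reveal the direction numbers of one slot after another, and keep those $j$ whose target $[g_{j,A}/p_j]$ is hit. Let $Y$ be the set of current targets; different $j$ have different targets by (R1). Let $Z$ count the candidates with $[\omega_T]\in Y$. Conditionally on the past, $\EE Z\ge M^d|Y|/N$. Disjoint candidates are independent. Given the direction numbers of $T$, estimate \eqref{eq:farey} with $D=0$ and $1\le h\le d-1$ shows that on average at most $n^{O(1)}/s$ other candidates meet $T$ and hit a given target. Since $|Y|\le s$, we get $\operatorname{Var}Z\le n^{O(1)}\EE Z$. So with probability $1-n^{O(1)}s^{-1/2}$, we have $Z\ge\frac12\EE Z$ in every slot with $\EE Z\ge s^{1/2}$.

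Assume this and the events of Lemmas~\ref{lem:tail} and~\ref{lem:chain}. Each target is hit $O(n^d)$ times. For large $a_0$, a slot with $\EE Z\ge s^{1/2}$ therefore preserves a proportion of at least $n^{-O(1)}s^d/N\ge N^{-2/r}$ of the targets. Since
$$\tfrac12MN^{-2L/r}\ge\tfrac12Ms^{-1/4}\ge s^{1/2},$$
induction shows that $\EE Z\ge s^{1/2}$ in every slot and that some $j$ survives.

\emph{Two test polynomials.} Fix this $j$ and one suitable candidate for each slot. These blocks form a chain from $\{j\}$. Discard the at most $8/\delta$ of them which, with their edge $\omega_T$, form a step of type 2. For each $A$ there remains a family $\mathcal F_A$ of at least $b_A/2$ blocks. As in the proof of Lemma~\ref{lem:graph}, the edges of the remaining blocks other than the $\omega_T$ have pairwise distinct values. Consider
$$f=\varphi_1(t_j)-\sum_A\sum_{T\in\mathcal F_A}\frac{w_j(A)}{|\mathcal F_A|\,w(\omega_T)}\,\varphi_T .$$
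By \eqref{eq:level}, the squared coefficients in the double sum add up to
$$O\Big(\sum_Aw_j(A)^2/b_A\Big)=O\Big(\frac1r\sum_{h\ge1}4^{-h}2^{3h/2}\Big)=O(1/r).$$
So $\|f\|\asymp1$. At the sample points, the terms of $F^K$ on the edges $\omega_T$ cancel the terms of $\varphi_1\circ\xi_j$ up to level $k$. The rest is the sum of two Walsh sums, each with distinct values, of squared norms at most $4^{-k}$ and $O(1/r)$. By \eqref{eq:alias} and Lemma~\ref{lem:tail}, $\|f\|_N^2\lesssim1/r$.

Finally take $f=\sum_{T\in\mathcal F_{\{1\}}}\operatorname{sign}(w(\omega_T))\,\varphi_T$. Then $\|f\|^2\asymp r$, and the common value of the $\omega_T$ contributes $\gtrsim r^2$ to \eqref{eq:alias}. Hence $\lambda_{\max}\gtrsim r$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.} Put $a=a_0+1$. The probabilities $O(N^{-3})$ are summable over all pairs $(s,N)$ satisfying \eqref{eq:range}. By the Borel-Cantelli lemma, Proposition~\ref{prop:upper} almost surely applies to all such pairs with $s$ large.

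Let $2^{n_1}$ be the largest power of two in the range \eqref{eq:range}, so that $r\le2/\delta$ there. For $n>n_1$, the first $2^n$ digit arrays are a union of digital shifts of the first $2^{n_1}$. A shift followed by a scrambling is a scrambling. So $G$ is an average of matrices covered by Proposition~\ref{prop:upper}, and (a) holds for these $n$ as well. For arbitrary $N$ with $2^n\le N<2^{n+1}$, and with the number of points as an index, we have
\begin{align}\label{eq:sandwich}
\tfrac12G_{2^n}\le G_N\le2G_{2^{n+1}}
\end{align}
as quadratic forms. This proves (a).

Part (b) is trivial for bounded $R$. The probabilities $O(s^{-1/4})$ are summable over those pairs in \eqref{eq:range} for which $s$ is a power of two, since each $s$ admits $O(\log s)$ values of $n$. For general $s$, pass to the largest power of two $s'\le s$. If $R$ exceeds a large constant, then $(s',2^n)$ and $(s',2^{n+1})$ satisfy \eqref{eq:range} with $r\asymp R$. Now (b) follows from Proposition~\ref{prop:lower}, monotonicity in $s$ and \eqref{eq:sandwich}.\qed

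\paragraph{The number of outer scenarios.} The theorem identifies exactly which budgets give a stable regression.

\begin{cor}\label{cor:threshold}
Fix $d\ge2$ and a regular scrambling. For almost every choice of initial direction numbers and every sequence $N=N(s)$,
$$\limsup_{s\to\infty}\kappa(G)<\infty\quad\Longleftrightarrow\quad\liminf_{s\to\infty}\frac{\log N}{\log m}>1 .$$
\end{cor}
\begin{proof}
For $N\ge m(\log m)^a$ use Theorem~\ref{thm:main} and $1/R=1-\log m/\log N$. For $N<m$ the matrix is singular. In the remaining case, pass to the largest dimension $s'\le s$ whose number $m'$ of basis functions satisfies $m'(\log m')^a\le N$. Then $N/m'\lesssim(\log N)^a$, and the theorem gives $\kappa(G)\gtrsim(\log N/\log\log N)^2$.
\end{proof}

For exceptional direction numbers, an essentially quadratic number of scenarios is needed, and no scrambling helps.

\begin{prop}\label{prop:bad}
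Suppose that $g_{j,1}$ is the derivative $p_j'$ whenever $e_j$ is odd. Then for large $s$, all $N\ge m$ and all scramblings,
$$\kappa(G)\ge\lambda_{\max}(G)\gtrsim\frac{m}{\sqrt N(\log s)^{2d}} .$$
\end{prop}
\begin{proof}
The choice is admissible because $\deg p_j'=e_j-1$ for odd $e_j$. By \eqref{eq:sandwich} we may take $N=2^n$. We have $p_j'/p_j=\sum_{h\ge0}P_hz^{-h-1}$, where $P_h\in\FF_2$ is the $h$-th power sum of the roots of $p_j$. Since $P_{2h}=P_h^2=P_h$, all vectors $[p_j'/p_j]$ lie in one subspace with at most $2\sqrt N$ elements. There are $\gtrsim s/\log^2s$ indices $j\le s$ of odd degree. Hence there are $b\gtrsim m/(\sqrt N(\log s)^{2d})$ sets $T$ of $d$ such indices for which $\sum_{j\in T}[c_{j,1}]$ has one and the same value $v$.

For each of them, $\varepsilon_T\varphi_T(t^i)(-1)^{v\cdot i}=|\varphi_T(t^i)|$ with a sign $\varepsilon_T$ independent of $i$. In each coordinate, the first $n$ scrambled digits run through $\{0,1\}^n$. So at least half of the points satisfy $|2t^i_j-1|\ge1/(4d)$ for all $j\in T$. For $f=\sum_T\varepsilon_T\varphi_T$ we conclude that $\|f\|^2=b$ and $\|f\|_N\ge\frac1N\sum_if(t^i)(-1)^{v\cdot i}\gtrsim b$.
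\end{proof}

\paragraph{Summary.} For fixed degree $d\ge2$ and many risk drivers, the ingredients of the design act as follows.
\begin{itemize}
\item The dimension: for almost every Sobol sequence, $s$ affects the order of $\kappa(G)$ only through $m$. With $N\approx m^{1+\varepsilon}$, $0<\varepsilon\le1$, and a regular scrambling, this order is $\varepsilon^{-2}$ for large $s$.
\item The direction numbers: they decide between $m^{1+\varepsilon}$ scenarios in Corollary~\ref{cor:threshold} and at least $m^{2-o(1)}$ in Proposition~\ref{prop:bad}.
\item The type of sequence: since $\sum_\nu\varphi_\nu^2\le3^dm$, independent uniform points satisfy $\kappa(G)\to1$ in probability when $N/(m\log m)\to\infty$, by Theorem~1 of \cite{CDL13}. If in addition $N=m^{1+o(1)}$, the condition number of almost every plain Sobol sequence tends to infinity.
\item The inner simulation: suppose the responses are $y(t^i)$ plus uncorrelated centered errors of variance at most $\eta^2$. The fitted polynomial $\widehat y$ is an orthogonal projection for $\|\cdot\|_N$, so $\EE\|\widehat y-f\|_N^2\le\|y-f\|_\infty^2+\eta^2m/N$ for all $f\in V$. In the setting of Theorem~\ref{thm:main}(a) this gives
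$$\EE\|\widehat y-y\|^2\lesssim R\Big(\inf_{f\in V}\|y-f\|_\infty^2+\frac{\eta^2m}N\Big).$$
\end{itemize}
Our results are asymptotic in $s$, and the constants are not suited for numerical use. We have not treated linear regression, $d=1$, and we have no upper bound for $\kappa(G)$ when $m\le N<m(\log m)^a$. It also remains open whether explicit direction numbers can keep the condition number bounded with $m^{1+o(1)}$ scenarios, which almost all choices fail to do.

\end{document}
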